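# Tangent chords and sharp dimension thresholds for line search inexact restoration

Claude

*Autonomous unpublished manuscript*

**Abstract** The Inexact Restoration algorithm of Fischer and Friedlander accepts a step by a single test on a penalty function, without a sufficient decrease term for the step. We ask for which constraints this test is enough. It is not always enough: contrary to the main theorem of that paper, the search directions need not tend to zero. For data with Lipschitz gradients and the residual norm as infeasibility measure, they tend to zero for all objectives and all admissible choices if and only if no segment tangent to the feasible set ends at a second feasible point. For $m\ge1$ equations in $n$ variables, almost every polynomial perturbation of the constraints has this property if $2n<3m$. If the restoration steps tend to zero and the directions are gradient related, the threshold for convergence is $n<2m$. With projected gradient directions it improves further to $n<4m$ for each fixed objective, provided the trial points stay away from the boundary of the underlying convex set. For these directions it disappears if the objective is perturbed too. All thresholds are sharp.

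**Keywords** Nonlinear programming · Inexact restoration · Line search · Sufficient decrease · Generic convergence

## 1 Introduction

We are concerned with the program

$$F(x)\to\min\quad\text{subject to } x\in G:=\{x\in\Omega\mid H(x)=0\}.\tag{1}$$

The set $\Omega\subset\mathbb R^n$ is compact and convex with nonempty interior. The functions $F:\mathbb R^n\to\mathbb R$ and $H:\mathbb R^n\to\mathbb R^m$, $m\ge1$, have locally Lipschitz continuous gradients.

Inexact Restoration (IR) methods [7, 8] alternate between a step that reduces the infeasibility and a step along the linearized constraints. The Model Algorithm of Fischer and Friedlander [5] has three distinguishing features:

(I) The restoration may end anywhere, as long as the infeasibility falls and the objective does not rise too much.

(II) Any direction of sufficient descent may be used along which the infeasibility grows at most quadratically.

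(III) One test on a penalty function fixes the step length. There is no line search on the objective.

Theorem 2 of [5] asserts that the directions tend to zero. However, the test in (III) demands no decrease that grows with the length of the step, and Example 1 below shows that the theorem is false as stated. The danger of accepting a mere decrease is well known in unconstrained minimization [1, Sect. 1.2]. Later IR methods such as [2, 3] contain an explicit sufficient decrease requirement and are not affected. In particular, [3] proves a complexity bound of order $\varepsilon^{-2}$ in the optimality tolerance. We know of no result that says when the original test suffices.

With constraints there is a reason why it might. The test makes the infeasibilities summable, and a long tangent step usually creates infeasibility. So we ask: *for which constraints does the feasible set itself supply the missing decrease?*

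The answer depends on *tangent chords*, that is, pairs $(a,b)$ of distinct points of $G$ with $\nabla H(a)^\top(b-a)=0$. With $\|H\|$ as infeasibility measure, the assertion of [5] holds for every objective exactly when there is no such chord (Theorem 1). If, in addition, $H$ is $C^2$ and curved in every tangent direction, a bound of order $\varepsilon^{-2}$ holds without a sufficient decrease test (Theorem 2). For one regular equation with $G$ in the interior of $\Omega$, we also list the feasible sets that work when the restoration steps tend to zero and the directions are gradient related (Theorem 3). For generic data we determine exactly how many equations are needed, depending on how much of the freedom in (I) and (II) is used (Theorems 4–6).

Our genericity arguments use established tools. "Almost every" is meant in the sense of prevalence [6]. Polynomial perturbations along finite orbits, with periodic orbits treated separately, appear in [12]. Generic constraint qualifications go back to [13], and Minty's parametrization [9] is used for dimension counts in [4]. Reich and Zaslavski [10] prove generic convergence of descent methods in a different setting, with a fixed convex objective and a generic direction field.

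## 2 The model algorithm and its limit steps

We first recall the algorithm of [5]. A *majorant* is a continuous function $h$ with $\|H\|\le h$ on $\Omega$. Put $\Phi(x,p):=pF(x)+(1-p)h(x)$. Fix $r\in[0,1)$, $\beta,\gamma,\bar\gamma>0$, $\tau\in(0,1]$, $p_0\in(0,1)$, and $x^0\in\Omega$. In iteration $k$, a pair $(x,p)$ *passes the test* if

$$\Phi(x,p)-\Phi(x^k,p)\le\tfrac12(1-r)\bigl(h(y^k)-h(x^k)\bigr).\tag{2}$$

**Model Algorithm**

**Step 1.** Choose $y^k\in\Omega$ with $h(y^k)\le rh(x^k)$ and $F(y^k)\le F(x^k)+\beta h(x^k)$.

**Step 2.** Let $p_{k+1}$ be the largest $p\in\{p_k,p_k/2,\dots\}$ for which $(y^k,p)$ passes the test.

**Step 3.** Choose $d^k$ with $y^k+d^k\in\Omega$ such that, for all $t\in[0,\tau]$,

$$F(y^k+td^k)\le F(y^k)-\gamma t\|d^k\|^2,\tag{3}$$

$$h(y^k+td^k)\le h(y^k)+\bar\gamma t^2\|d^k\|^2.\tag{4}$$

**Step 4.** Let $t_k$ be the largest $t\in\{1,\frac12,\dots\}$ for which $(y^k+td^k,p_{k+1})$ passes the test. Set $x^{k+1}:=y^k+t_kd^k$.

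A *run* is an infinite sequence of such iterations. It *succeeds* if $d^k\to0$, and *fails* otherwise. Unless stated otherwise, the majorant and the constants are arbitrary.

Let $N(y)$ be the normal cone of $\Omega$ at $y$. A point $y\in G$ is a *KKT point* if $-\nabla F(y)-\nabla H(y)\lambda\in N(y)$ for some $\lambda$. The directions of a run are *gradient related* if $y$ is a KKT point whenever $y^k\to y$ and $d^k\to0$ along a subsequence. A run is *local* if its directions are gradient related and $y^k-x^k\to0$. The latter holds, for example, under the classical requirement $\|y^k-x^k\|\le\tilde\beta\|H(x^k)\|$.

The *gradient direction* $d(y)$ is the projection of $-\nabla F(y)$ onto

$$T(y):=\{d\mid y+d\in\Omega,\ \nabla H(y)^\top d=0\}.$$

For $h=\|H\|$ and suitable constants it satisfies (3) and (4) by [5, Lemma 1].

*Remark 1* We use Lemma 3 of [5]: in every run, $p_k\ge\bar p>0$ and $t_k\ge\bar t>0$, where $\bar p$ and $\bar t$ depend only on the constants. Its proof invokes (3) and (4) only for $t\le\tau$. Steps 1 and 4 give

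$$\Phi(x^{k+1},p_{k+1})\le\Phi(x^k,p_{k+1})-\tfrac12(1-r)^2h(x^k).$$

As in [5, Theorem 1], sum this over each stretch on which the penalty parameter is constant. There are at most $1+\log_2(p_0/\bar p)$ stretches, and $\Phi$ is bounded. Hence

$$\sum_k h(x^k)\le S\tag{5}$$

with $S$ independent of the run. Moreover, $\Phi(x^k,p_k)$ is eventually monotone, so $F(x^k)$ has a limit $F_\infty$.

The proof of [5, Theorem 2] also applies (3) with $t=t_k$. This is not justified when $t_k>\tau$.

*Example 1* Let $\Omega=[-1,1]^2$, $F(x)=\|x\|^2$, $H(x)=x_2$, and $h=|H|$. Take $y^k=(x_1^k,rx_2^k)$ and $d^k=d(y^k)=(-2x_1^k,0)$. Steps 1 and 3 hold with $\gamma=\tau=\frac12$. Since $\Phi(y^k+d^k,p)=\Phi(y^k,p)$, Step 2 guarantees that $t_k=1$. Thus $x_1^{k+1}=-x_1^k$, and the run fails whenever $x_1^0\neq0$.

We call the constraints *regular* if, for each $y\in G$, the inclusion $-\nabla H(y)\lambda\in N(y)$ forces $\lambda=0$. This is Robinson's condition [11]. For a box it is the Mangasarian–Fromovitz condition.

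**Lemma 1** *Let the constraints be regular and $y\in G$. Then there is $\lambda$ with*

$$-\nabla F(y)-d(y)-\nabla H(y)\lambda\in N(y+d(y)).\tag{6}$$

*Moreover, $d(\cdot)$ is continuous at $y$ relative to $\Omega$. In particular, gradient directions are gradient related.*

*Proof* By regularity, the support function of $\nabla H(y)^\top(\Omega-y)$ is positive on the unit sphere. So $\nabla H(y')^\top(\Omega-y')$ contains a fixed ball around $0$ for all $y'\in\Omega$ near $y$. Consider the convex program that defines $d(y')$, with the right-hand side of its equation varying in this ball. Its optimal value is convex and uniformly bounded. Therefore the program has multipliers that are bounded as $y'\to y$. Every limit of the optimality systems is the optimality system (6) at $y$, and the latter determines $d(y)$ uniquely. If $d(y)=0$, then (6) is the KKT condition. □

A *chain* of length $\ell$ is a sequence $y_0,\dots,y_\ell$ in which each pair $(y_j,y_{j+1})$ is a tangent chord. It is a *gradient chain* if $y_{j+1}=y_j+t_jd(y_j)$ with $t_j\in\{1,\frac12,\dots\}$ for each $j$.

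**Lemma 2** *If a run fails, there is a chain of length one. If a local run fails, there are chains of every length on which $F$ is constant. If the constraints are regular and the run uses gradient directions, these chains can be chosen as gradient chains.*

*Proof* Let $(y^k,d^k,t_k)\to(y,d,t)$ along a subsequence. By Remark 1, $t\in\{1,\frac12,\dots\}$ and $h(y)=h(y+td)=0$. Taking limits in (3) and (4) gives, for $\sigma\in[0,\tau]$,

$$F(y+\sigma d)\le F(y)-\gamma\sigma\|d\|^2,\qquad \|H(y+\sigma d)\|\le\bar\gamma\sigma^2\|d\|^2.$$

Hence $\nabla F(y)^\top d\le-\gamma\|d\|^2$ and $d\in T(y)$. If $d\ne0$, then $(y,y+td)$ is a tangent chord. In this case $y$ is not a KKT point, because at a KKT point $\nabla F(y)^\top d\ge0$ for all $d\in T(y)$.

Now let the run be local and fix $\ell$. Choose a subsequence along which $(y^{k-\ell+j},d^{k-\ell+j},t_{k-\ell+j})$ converges to some $(y_j,d_j,t_j)$ for $j=0,\dots,\ell$, with $d_\ell\ne0$. Since $y^k-x^k\to0$, we have $y_{j+1}=y_j+t_jd_j$ and $F(y_j)=F_\infty$.

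Suppose that $d_{j+1}\ne0$ but $d_j=0$. Then $y_{j+1}=y_j$ is a KKT point, as the directions are gradient related. This contradicts the first paragraph. By backward induction all $d_j$ are nonzero, so $y_0,\dots,y_\ell$ is a chain. The last assertion follows from Lemma 1. □

Conversely, chords produce failing runs. We call $\{a,b\}$ a *bitangent* if both $(a,b)$ and $(b,a)$ are tangent chords.

**Lemma 3** *Let $h=\|H\|$. For suitable $\gamma,\bar\gamma,\tau$ the following holds.*

(a) *If $(a,b)$ is a tangent chord, $F(a)\le F(b)$, and $\nabla F(a)^\top(b-a)<0$, then there is a failing run with $d^k=b-a$.*

(b) *If $\{a,b\}$ is a bitangent, $F(a)=F(b)$, $\nabla F(a)^\top(b-a)<0$, and $\nabla F(b)^\top(a-b)<0$, then there is a failing local run.*

*The objective $F(x)=\|x-\frac12(a+b)\|^2$ meets all these conditions on $F$, and for it the runs use gradient directions.*

*Proof* For (a), take $x^k=b$ and $y^k=a$ for all $k$. For (b), let $x^k=y^k$ alternate between $a$ and $b$, and let $d^k$ point from one to the other. Taylor's formula gives (3) and (4). Step 1 holds, and the right-hand side of (2) is zero. Its left-hand side is nonpositive in Step 2 and zero for $t=1$ in Step 4. So $t_k=1$ and $\|d^k\|=\|b-a\|$. Directions that stay away from zero are trivially gradient related.

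For the stated objective, $F(a)=F(b)$ and $-\nabla F(a)=b-a\in T(a)$, so $d(a)=b-a$. In case (b) the same argument applies at $b$. □

## 3 Convergence analysis for every objective

In this section the constraints are fixed. We first characterize those for which all runs succeed, and then bound the number of iterations. Finally, we treat local runs for one equation.

**Theorem 1** *The following statements are equivalent.*

(i) *There is no tangent chord.*

(ii) *For every objective and every majorant, every run succeeds.*

(iii) *For $h=\|H\|$ and every objective $\|x-c\|^2$, $c\in\Omega$, every run with gradient directions succeeds.*

*Proof* Lemma 2 shows that (i) implies (ii), which contains (iii). By Lemma 3(a), (iii) implies (i). □

For $H\in C^2$, a vector $e\neq0$ is an *asymptotic direction* at $y\in G$ if $\nabla H(y)^\top e=0$ and $e^\top\nabla^2H_i(y)e=0$ for all $i$.

**Theorem 2** *Suppose that $H\in C^2$ and that there are no tangent chords and no asymptotic directions. Then, for every objective, majorant, and choice of constants, there is $C$ such that every run satisfies $\sum_k\|d^k\|^2\le C$. In particular, $\|d^k\|\ge\varepsilon$ in at most $C\varepsilon^{-2}$ iterations.*

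*Proof* We claim that there is $c>0$ with

$$h(y)+h(y+td)\ge c\|d\|^2\tag{7}$$

whenever $y,y+d\in\Omega$, the pair $(y,d)$ satisfies (4), and $t\in[\bar t,1]$. Otherwise there are such triples $(y_j,d_j,t_j)\to(y,d,t)$ with $d_j\neq0$ and $h(y_j)+h(y_j+t_jd_j)=o(\|d_j\|^2)$. Then $y\in G$. If $d\ne0$, we obtain a tangent chord as in Lemma 2. So $d=0$, and we may assume $d_j/\|d_j\|\to e$.

Let $Q:=(e^\top\nabla^2H_i(y)e)_{i=1}^m$. Uniformly for $\sigma\in[0,1]$,

$$H(y_j+\sigma d_j)=\sigma\nabla H(y_j)^\top d_j+\tfrac12\sigma^2\|d_j\|^2Q+o(\|d_j\|^2).\tag{8}$$

For fixed $\sigma\in(0,\tau]$, (4) and (8) give

$$\limsup_j\frac{\|\nabla H(y_j)^\top d_j\|}{\|d_j\|^2}\le\sigma\bigl(\bar\gamma+\tfrac12\|Q\|\bigr).$$

Letting $\sigma\to0$ shows that $\nabla H(y_j)^\top d_j=o(\|d_j\|^2)$. In particular, $\nabla H(y)^\top e=0$. Now (8) with $\sigma=t_j$ yields $Q=0$. Thus $e$ is an asymptotic direction, a contradiction.

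By (7), Step 1, and (5), we conclude that $\sum_k\|d^k\|^2\le2S/c$. □

*Remark 2* Theorem 2 applies if some linear combination of the $H_i$ has a positive definite Hessian on $\Omega$. Spheres and the orthogonality constraints $X^\top X=I$ are examples.

Moreover, every problem with $H\in C^2$ can be brought under Theorem 2. Add a variable $\xi\in[-1,1+\max_\Omega\|x\|^2]$ and the equation $\|x\|^2-\xi=0$. A tangent chord of the new system satisfies $2a^\top(b-a)=\|b\|^2-\|a\|^2$, which forces $a=b$. Asymptotic directions are excluded likewise. The KKT points are the same as before, and a restoration procedure is extended by setting $\xi:=\|y^k\|^2$. Thus one redundant equation makes the unmodified algorithm succeed.

For local runs, single chords do no harm. With one equation the picture is complete.

**Theorem 3** *Let $m=1$, $n\ge2$, and $h=|H|$. Suppose that $\emptyset\ne G\subset\operatorname{int}\Omega$ and that $\nabla H\ne0$ on $G$. Then every local run succeeds for every objective if and only if*

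$$G=\partial K_1\cup\dots\cup\partial K_\ell$$

*with strictly convex bodies satisfying $K_{j+1}\subset\operatorname{int}K_j$. Every run succeeds for every objective if and only if, in addition, $\ell=1$.*

*Proof* The set $G$ is a compact $C^1$ hypersurface without boundary. Suppose that all local runs succeed. By Lemma 3(b) there is no bitangent.

Let $K_1$ be the convex hull of $G$. It has interior points, because $G$ cannot lie in a hyperplane. A supporting hyperplane of $K_1$ is tangent to $G$ wherever it meets $G$. So it meets $G$, and hence $K_1$, in exactly one point. Therefore $K_1$ is strictly convex and $\partial K_1\subset G$.

By invariance of domain, $\partial K_1$ is open in $G$. Hence $G\setminus\partial K_1$ is empty or a compact hypersurface in $\operatorname{int}K_1$ without bitangents. We repeat the argument, which stops because $G$ has finitely many components.

Conversely, let $G$ have the stated form. The tangent hyperplane at $a\in\partial K_j$ meets $K_j$ only in $a$. So a tangent chord that starts on $\partial K_j$ ends on some $\partial K_i$ with $i<j$. No chain has length $\ell$, and Lemma 2 applies.

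Finally, there is no chord if $\ell=1$, whereas for $\ell\ge2$ every tangent line of $\partial K_2$ meets $\partial K_1$. Theorem 1 gives the last assertion. □

## 4 Dealing with generic constraints

Fix data $\bar F,\bar H$ as in Sect. 1. Let $\pi_0$ and $\pi$ range over the polynomial maps of degree at most $2n+3$ with values in $\mathbb R$ and $\mathbb R^m$, respectively. *Almost all constraints* means $H=\bar H+\pi$ for Lebesgue almost every $\pi$. *Almost all problems* means $(F,H)=(\bar F+\pi_0,\bar H+\pi)$ for almost every $(\pi_0,\pi)$. The exceptional sets below do not depend on the run, the majorant, or the constants.

**Table 1** Conditions under which every run of the given type succeeds

| | Almost all constraints, every objective | Almost all problems | Almost all problems, gradient directions |
|---|---|---|---|
| All runs | $2n<3m$ | $2n<3m$ | $n<2m$ |
| Local runs | $n<2m$ | $n\le2m$ | no condition |

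Sect. 4.1 proves that these conditions are sufficient, and Sect. 4.2 that they are necessary. Sect. 4.3 treats a fixed objective.

### 4.1 Sufficiency

**Lemma 4** *For $\theta\in\Theta\subset\mathbb R^q$, let at most $n+2$ distinct points be given, together with $s$ linearly independent linear equations for the values and gradients of $(F,H)$ at these points. Let the points, coefficients, and right-hand sides be locally Lipschitz in $\theta$. If $s>q$, then for almost all problems the equations hold for no $\theta\in\Theta$.*

*If the equations involve only $H$, the same is true for almost all constraints. If there is just one point and $\bar H\in C^3$, they may also involve second derivatives of $H$.*

*Proof* Values and gradients at $\ell$ distinct points can be interpolated by polynomials of degree $2\ell-1$. So the equations form a linear system of rank $s$ for the vector of the $M$ coefficients of the perturbation. The system depends locally Lipschitz continuously on $\theta$.

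Near any $\theta$, one $s\times s$ submatrix stays invertible. There, $s$ of the coefficients are locally Lipschitz functions of $\theta$ and of the other $M-s$ coefficients. The exceptional set is thus covered by countably many Lipschitz images of subsets of $\mathbb R^{q+M-s}$. These are null sets in $\mathbb R^M$. □

**Theorem 4** *Each condition in Table 1 implies that every run of the corresponding type succeeds. Furthermore:*

(a) *Almost all constraints are regular.*

(b) *If $2n<3m$ and $\bar H\in C^3$, almost all constraints satisfy the assumptions of Theorem 2.*

(c) *For almost all problems, $x^k$ converges to a KKT point in every successful run with gradient related directions.*

*Proof* Let $P$ be the projection onto $\Omega$. Every pair $z\in\Omega$, $\nu\in N(z)$ has the form $z=P(w)$, $\nu=w-P(w)$ with $w\in\mathbb R^n$, and $P$ is Lipschitz.

If regularity fails, there are $w$ and $\lambda\ne0$ with $H(y)=0$ and $\nabla H(y)\lambda=y-w$, where $y=P(w)$. After scaling, one entry of $\lambda$ is $\pm1$. So $q=n+m-1<n+m=s$, and Lemma 4 gives (a).

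Call a chain a *path* if its points are distinct. Call it a *cycle* if $y_\ell=y_0$ and $y_0,\dots,y_{\ell-1}$ are distinct. A chain of length one is a path. A chain of length $n+1$ is a path or contains a cycle with $2\le\ell\le n+1$.

For paths and cycles, let $\theta$ consist of the points. The equations are $H(y_j)=0$ for each point and $\nabla H(y_j)^\top(y_{j+1}-y_j)=0$ for each chord. They are independent, since each point starts at most one chord and $y_{j+1}\neq y_j$.

For gradient chains and regular constraints, fix one of the countably many tuples $(t_j)$. By (6) there are $w_j$ and $\lambda_j$ with

$$y_{j+1}=(1-t_j)y_j+t_jP(w_j),\tag{9}$$

$$\nabla F(y_j)+\nabla H(y_j)\lambda_j=y_j-w_j.\tag{10}$$

For a path, let $\theta$ consist of $y_0$ and all $(w_j,\lambda_j)$. For a cycle, $y_0$ is not needed: since $\prod_j(1-t_j)<1$, the cyclic system (9) determines the $y_j$ as linear functions of the $P(w_j)$. In both cases (10) adds $n$ equations per chord. They are independent of the others, which do not involve $\nabla F$. We obtain the following counts.

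| Configuration of length $\ell$ | $q$ | $s-q$ |
|---|---|---|
| path | $(\ell+1)n$ | $\ell(2m-n)-(n-m)$ |
| cycle | $\ell n$ | $\ell(2m-n)$ |
| gradient path | $n+\ell(n+m)$ | $(\ell+1)m-n$ |
| gradient cycle | $\ell(n+m)$ | $\ell m$ |

Requiring $F$ to be constant adds $\ell$ independent equations for a path and $\ell-1$ for a cycle. Lemma 4 now yields the following.

- If $2n<3m$, almost all constraints have no chain of length one.
- If $n<2m$, almost all constraints have no chain of length $n+1$, and almost all problems have no gradient chain of length one.
- If $n\le2m$, almost all problems have no chain of length $n+1$ on which $F$ is constant.
- For all $n$ and $m$, almost all problems have no gradient chain of length $n+1$.

By Lemma 2, this proves all entries of Table 1.

An asymptotic direction means $s=3m$ independent equations, while $y$ and the normalized $e$ make $q=2n-1$. This proves (b).

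For (c), two distinct KKT points with the same objective value mean $s=2(n+m)+1$ equations. The parameters $(w,\lambda)$ of the two points make $q=2(n+m)$. So almost all problems have no such pair. In a successful run $x^{k+1}-y^k\to0$. Hence all accumulation points of $\{x^k\}$ are KKT points with value $F_\infty$, and there is only one. □

### 4.2 Sharpness

Beyond the thresholds, failure occurs on an open set of data.

**Theorem 5** *Let $h=\|H\|$, and let $(n,m)$ violate the condition in a cell of Table 1. Then there are polynomial data $(\bar F,\bar H)$ such that every problem sufficiently close to them in the $C^1(\Omega)$ norm has a failing run of the type in that cell. In the first column this means that every $H$ close to $\bar H$ has such a run for some objective $\|x-c\|^2$.*

*Proof* We use a standard consequence of Brouwer's theorem. If a $C^1$ map has a zero at which its derivative is onto, then every continuous map that is uniformly close to it has a zero nearby. We apply this to subsystems of

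$$H(a)=0,\quad H(b)=0,\quad\nabla H(a)^\top(b-a)=0,\quad\nabla H(b)^\top(b-a)=0\tag{11}$$

in the unknowns $a,b$. They involve only values and gradients of the data.

Let $u_1,\dots,u_n$ be the unit vectors. Fix $\bar a,\bar b\in\operatorname{int}\Omega$ such that $e:=\bar b-\bar a$ is a positive multiple of $u_n$. By interpolation, we can choose $\bar H$ to vanish at both points and prescribe the $n\times m$ matrices

$$A:=\nabla\bar H(\bar a),\qquad A':=\nabla\bar H(\bar b),$$

$$X:=[\nabla^2\bar H_i(\bar a)e]_i-A,\qquad X':=[\nabla^2\bar H_i(\bar b)e]_i+A'$$

arbitrarily. The derivative of the system (11) at $(\bar a,\bar b)$ is

$$\bigl(A^\top\delta a,\ \ A'^\top\delta b,\ \ X^\top\delta a+A^\top\delta b,\ \ X'^\top\delta b-A'^\top\delta a\bigr).\tag{12}$$

In all cases $n>m$, and we take $A=[u_1,\dots,u_m]$. Then $A^\top e=0$.

*Case 1: $n\ge2m$.* Take $A'=A$ and $X=X'=[u_{m+1},\dots,u_{2m}]$. Then (11) holds at $(\bar a,\bar b)$. The map (12) is a bijective function of the first $2m$ coordinates of $\delta a$ and of $\delta b$. So every $H$ near $\bar H$ has a bitangent, and Lemma 3(b) settles local runs in the first column.

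If $n>2m$, put $\bar F(x)=\|x-\frac12(\bar a+\bar b)\|^2$ and add the equation $F(b)-F(a)=0$. Its derivative $e^\top(\delta a+\delta b)$ involves only the last coordinates, so the enlarged derivative is onto. The two descent inequalities in Lemma 3(b) are strict and persist. This settles local runs in the second column.

Next, for any $n\geq 2m$, choose $\bar F$ with

$$\nabla\bar F(\bar a)=-e,\qquad\nabla^2\bar F(\bar a)=0,\qquad\bar F(\bar b)>\bar F(\bar a).\tag{13}$$

To the first three equations of (11) add

$$b-a+\nabla F(a)+\nabla H(a)\lambda=0,$$

with a new unknown $\lambda$ near $0$. The derivative of this equation is $\delta b-\delta a+A\,\delta\lambda$. The first three components of (12) can be prescribed through $\delta a$ and the first $m$ coordinates of $\delta b$. The new component can then be prescribed through $\delta\lambda$ and the remaining coordinates of $\delta b$. So every nearby problem has a tangent chord $(a,b)$ with $d(a)=b-a$ and $F(b)>F(a)$. Lemma 3(a) settles the first row for $n\ge2m$.

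*Case 2: $3m/2\le n<2m$.* Put $\mu:=n-m$ and $A'=[u_{\mu+1},\dots,u_n]$. Let column $i$ of $X$ be $0$ for $i\le\mu$ and $u_{m+i-\mu}$ for $i>\mu$. This is possible because $2m-\mu\le n$. The first three components of (12) then consist of

$$\delta a_1,\dots,\delta a_m;\qquad\delta b_{\mu+1},\dots,\delta b_n;\qquad\delta b_i\ \ (i\le\mu),\quad\delta a_{m+i-\mu}+\delta b_i\ \ (\mu<i\le m).$$

These forms are independent, so a tangent chord persists. With $\bar F$ as in (13), Lemma 3(a) settles the first two cells of the first row. □

By Theorem 4(a), almost all of the constraints in these open sets are regular. The failures are therefore not caused by degeneracy.

### 4.3 A fixed objective

The first column of Table 1 lets the objective depend on the constraints, and the last column perturbs it. In between, the objective is arbitrary but is fixed first. A further threshold appears.

**Theorem 6** *Let $F$ be given and $n<4m$. For almost all constraints, every local run with gradient directions succeeds, provided that all accumulation points of $\{y^k+d^k\}$ lie in $\operatorname{int}\Omega$. If $n\ge4m$, there are a strongly convex quadratic $F$ and a $C^1(\Omega)$-open set of constraints for each of which such a run fails.*

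*Proof* Let $n<4m$. By Theorem 4(a) we may assume regularity. By the proof of Lemma 2, a failing run yields a gradient chain of length $n+1$ with $y_j+d_j\in\operatorname{int}\Omega$, where $d_j:=d(y_j)$. Put $v_j:=-\nabla F(y_j)-d_j$. Then (6) gives

$$\nabla H(y_j)^\top d_j=0,\qquad\nabla H(y_j)\lambda_j=v_j.\tag{14}$$

We apply Lemma 4 to $H$ alone. Fix the $t_j$ and the set of indices with $v_j=0$.

If $v_j=0$, then $d_j=-\nabla F(y_j)$ requires no parameter. The first equation in (14) and $H(y_{j+1})=0$ raise $s-q$ by $2m$.

If $v_j\ne0$, then $\lambda_j\ne0$, and (14) implies $v_j^\top d_j=0$. Thus

$$d_j=-\tfrac12\nabla F(y_j)+\tfrac12\|\nabla F(y_j)\|\,\omega_j$$

with a unit vector $\omega_j$. So $(\omega_j,\lambda_j)$ contributes $n-1+m$ parameters. Choose $i$ with $(d_j)_i\ne0$ and discard component $i$ of the second equation in (14). The remaining $m+n-1$ equations are independent. Indeed, the rows of $\nabla H(y_j)$ other than row $i$ can be used to satisfy the second equation, and row $i$ to satisfy the first. Together with $H(y_{j+1})=0$, this chord raises $s-q$ by $m$.

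The starting point contributes $m-n$. A path of length $\ell$ therefore has $s-q\ge(\ell+1)m-n$, which is positive for $\ell=n+1$.

A cycle in which all $v_j$ vanish is determined by $y_0$, so $s-q=2\ell m-n\ge4m-n>0$. In any other cycle, number the points so that $v_{\ell-1}\neq0$. The path $y_0,\dots,y_{\ell-1}$ contributes at least $\ell m-n$. The closing direction $d_{\ell-1}$ is determined by these points. It adds $m+n-1$ equations and only the $m$ parameters $\lambda_{\ell-1}$. Hence $s-q\ge\ell m-1>0$. This proves the first assertion.

Now let $n\ge4m$. After a translation, $0\in\operatorname{int}\Omega$. Put $F(x)=\|x\|^2$ and consider

$$H(a)=0,\quad H(-a)=0,\quad\nabla H(a)^\top a=0,\quad\nabla H(-a)^\top a=0.$$

Let $\bar a$ be a small positive multiple of $u_n$. Choose $\bar H$ to vanish at $\pm\bar a$, with $\nabla\bar H(\bar a)=[u_1,\dots,u_m]$ and $\nabla\bar H(-\bar a)=[u_{m+1},\dots,u_{2m}]$. Then $\bar a$ solves the system. As in Theorem 5, the Hessians can be chosen so that the last $2m$ equations have the gradients $u_{2m+1},\dots,u_{4m}$. The derivative is then onto. Thus every $H$ near $\bar H$ has a bitangent $\{a,-a\}$ in $\operatorname{int}\Omega$. Its midpoint is $0$, and Lemma 3(b) provides the failing run. □

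## 5 Final remarks

The single test of the Model Algorithm works when the constraints make long tangent steps visible in the infeasibility. Curved constraints help, and so do many constraints. Flat pieces are the worst case, since every segment in $G$ is a bitangent. This concerns linear equations and many problems with complementarity constraints. For them one should keep a sufficient decrease test as in [2, 3], or add the equation from Remark 2.

Table 1 also shows the price of the weak restoration condition in Step 1. With gradient directions and restoration steps that tend to zero, one generic equation suffices in any dimension. If the restoration may jump, more than $n/2$ equations are needed.

Several questions remain open. For local runs and general constraints, Lemmas 2 and 3 give a sufficient and a necessary condition, and we have shown them to coincide only in the setting of Theorem 3. We do not know whether the interiority assumption in Theorem 6 can be removed. Finally, we have obtained a complexity bound only under the assumptions of Theorem 2. It would be interesting to find the worst-case order for local runs when $3m/2\le n<2m$.

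## References

1. Bertsekas, D.P.: Nonlinear Programming, 2nd edn. Athena Scientific, Belmont (1999)
2. Bueno, L.F., Haeser, G., Martínez, J.M.: A flexible inexact-restoration method for constrained optimization. J. Optim. Theory Appl. **165**, 188–208 (2015)
3. Bueno, L.F., Martínez, J.M.: On the complexity of an inexact restoration method for constrained optimization. SIAM J. Optim. **30**, 80–101 (2020)
4. Drusvyatskiy, D., Lewis, A.S.: Generic nondegeneracy in convex optimization. Proc. Am. Math. Soc. **139**, 2519–2527 (2011)
5. Fischer, A., Friedlander, A.: A new line search inexact restoration approach for nonlinear programming. Comput. Optim. Appl. **46**, 333–346 (2010)
6. Hunt, B.R., Sauer, T., Yorke, J.A.: Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. Bull. Am. Math. Soc. **27**, 217–238 (1992)
7. Martínez, J.M.: Inexact-restoration method with Lagrangian tangent decrease and new merit function for nonlinear programming. J. Optim. Theory Appl. **111**, 39–58 (2001)
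8. Martínez, J.M., Pilotta, E.A.: Inexact-restoration algorithm for constrained optimization. J. Optim. Theory Appl. **104**, 135–163 (2000)
9. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
10. Reich, S., Zaslavski, A.J.: Generic convergence of descent methods in Banach spaces. Math. Oper. Res. **25**, 231–242 (2000)
11. Robinson, S.M.: Stability theory for systems of inequalities, part II: differentiable nonlinear systems. SIAM J. Numer. Anal. **13**, 497–513 (1976)
12. Sauer, T., Yorke, J.A., Casdagli, M.: Embedology. J. Stat. Phys. **65**, 579–616 (1991)
13. Spingarn, J.E., Rockafellar, R.T.: The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res. **4**, 425–430 (1979)
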